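# Multi-photon bound states and observability of nonlinear giant cavities in waveguide QED systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state that stays trapped between the coupling points of a waveguide quantum electrodynamics (QED) system emits nothing, so no filter can distinguish it from the vacuum. This paper determines all such states, for every photon number, in undriven networks of anharmonic giant cavities and two-level atoms. The model has rotating-wave coupling, linear dispersion and vacuum inputs. The delays may have any size but must satisfy a combinatorial condition. This condition holds for every single emitter, and for every network with distinct contact positions on a bidirectional or mirror-terminated waveguide. Firstly, the $n$-photon bound states are identified with the symmetric functions of $n$ emission events that solve the linear delay equation, are bounded, and vanish whenever coinciding events would probe a nonlinearity. Every state approaches the space of bound states exponentially fast. Secondly, if all emitters are two-level atoms and each has a nonzero constant drive, the network has a unique, exponentially attracting steady state. It is then observable under heterodyne detection, and its optimal filter is stable. Finally, couplings are designed for which one two-level giant atom binds any prescribed number of photons in a Laughlin state.

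## 1. Introduction

A quantum filter estimates the state of a system from a continuous measurement of its output field [1, 2]. Whether it recovers from a wrong initial guess depends on what the output reveals [3]. For linear Markovian systems this is settled by the Kalman decomposition, which isolates the decoherence-free modes that never reach the output [4].

A giant atom or giant cavity touches a waveguide at several distant points, so its dynamics contain delays [5, 6]. Wu, Xue, Zhu, Zhang and Petersen [7] derived the delayed Langevin equation of a linear cavity with two coupling points, proposed a filter, and tested its tracking numerically. They pointed to bound states as a reason for filtering such systems, and to multi-point, multi-cavity networks as the next problem. Bound states are also the basic obstruction to tracking, because they are invisible at the output. For a linear cavity they are obtained by filling single-photon modes. Superconducting emitters are anharmonic, however, and finding their bound states is an interacting many-body problem with retardation.

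Single-photon bound states are well understood [8], and a giant atom can have several at once [9, 10]. Less is known about higher photon numbers. Chang [11] proved a no-go theorem for two-photon bound states and found long-lived quasi-bound states of a giant Kerr cavity; see also [12]. For chains of point-like two-level atoms with delay, trapping of several excitations was observed numerically in [13] and is treated exactly in [14]. Two-photon bound states in other interacting models are studied in [15, 16]. Driven systems with delay have been simulated in [17, 18, 19], and multi-photon scattering is known to populate a single-photon bound state [20]. We know of no classification at all photon numbers for multi-point nonlinear emitters, and of no uniqueness theorem for the steady state of a driven array with two-way retardation.

We prove both for *resolved* networks (Definition 1), in which the emitters can be told apart by the arrival-time differences of their photon pairs. The main result, Theorem 2, reduces the undriven interacting problem to finite-dimensional linear algebra on the solutions of the linear delay equation. It shows that a nonlinearity never binds photons, and that it spares exactly those linear bound states on which it does not act. We claim no priority for the no-go part at two photons in one Kerr cavity, or for chains of point-like atoms, which are the settings of [11] and [14]. The surviving space can be large. For one giant atom with equally spaced bound frequencies, it is the space of bosonic Laughlin states and their quasiholes, and its dimension is a Fibonacci number. Theorem 3 shows that a resolved network of two-level atoms retains no permanent memory once every atom is driven, however weakly.

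Both proofs start from kinks in the two-photon output amplitude. Sharp features at the delay times are familiar from scattering calculations [5]. Here they serve to extract the nonlinear term of each emitter from the output field.

Section 2 describes the network and derives its motion equations. Section 3 classifies the bound states. Section 4 treats driving, observability and filter stability. Section 5 gives examples, and Section 6 concludes.

**Notation.** The adjoint of $X$ is $X^\dagger$, and inner products are linear in the second argument. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The support of a density operator is the closure of its range. The letters $C$ and $\lambda$ denote positive constants that depend only on the network and may change between formulas.

## 2. System description for a giant cavity network

### 2.1 Hamiltonian of the network

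There are $A$ emitters. Emitter $p$ has levels $|0\rangle,\dots,|d_p\rangle$ with $1\le d_p<\infty$, and lowering operator $a_p|\nu\rangle=\sqrt\nu\,|\nu-1\rangle$. Let $n_p=a_p^\dagger a_p$, let $\Pi_p^\nu$ project onto level $\nu$, and put
$$Z_p=[a_p,a_p^\dagger]=1-(d_p+1)\Pi_p^{d_p}.$$
In a common rotating frame, the emitters have the Hamiltonian
$$H_S=\sum_{p,q}\Omega_{pq}a_p^\dagger a_q+\sum_p h_p(n_p)+\mathrm i\sum_p\big(c_pa_p^\dagger-\bar c_pa_p\big).\tag{1}$$
Here $\Omega$ is Hermitian, $c_p$ is a constant drive, and the real function $h_p$ satisfies $h_p(0)=h_p(1)=0$. Let $k_p$ be the largest $k\le d_p$ with $h_p(0)=\dots=h_p(k)=0$. Two-level atoms and Kerr cavities have $k_p=1$. Cavities with infinitely many levels are covered in Remark 2.

The waveguides form finitely many one-way channels, with $[b_\alpha(s),b_\beta^\dagger(s')]=\delta_{\alpha\beta}\delta(s-s')$. The label $s$ is the time at which a field element enters the network. Each of finitely many coupling points $j$ has an emitter $p_j$, a channel $\alpha_j$, a complex amplitude $g_j\ne0$ and a delay $\tau_j\in[0,T]$, where $T>0$. In the interaction picture of the fields,
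$$H_I(t)=\mathrm i\sum_j\big(g_j\,b_{\alpha_j}^\dagger(t-\tau_j)\,a_{p_j}-\mathrm{H.c.}\big).\tag{2}$$
Points on one channel have distinct delays. Fix $\tau_*>0$ smaller than all their gaps. We write $j'\prec j$ when $\alpha_{j'}=\alpha_j$ and $\tau_{j'}<\tau_j$.

During a time interval of length at most $\tau_*$, the noises $\mathrm dB_j=b_{\alpha_j}(t-\tau_j)\mathrm dt$ occupy disjoint field segments. On such an interval, (2) means the Hudson–Parthasarathy equation
$$\mathrm dU=\Big[\sum_j\big(g_ja_{p_j}\mathrm dB_j^\dagger-\bar g_ja_{p_j}^\dagger\mathrm dB_j-\tfrac12|g_j|^2n_{p_j}\mathrm dt\big)-\mathrm iH_S\,\mathrm dt\Big]U.\tag{3}$$
Its coefficients are bounded, so it has a unique unitary solution [21]. Composing these solutions defines $U(t,t')$ for all $t\ge t'$.

Let $\Theta_t$ shift the field labels from $s$ to $s-t$. Then $G_t=\Theta_tU(t,0)$ extends to a strongly continuous unitary group. For an emitter operator $X$ put $X(t)=G_t^\dagger XG_t$, and put $b_{\alpha,t}(s)=U(t,0)^\dagger b_\alpha(s)U(t,0)$.

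At time $t$, labels $s>t$ belong to the input, labels in $(t-T,t)$ are inside the network, and labels $s<t-T$ belong to the output. The *internal space* $\mathcal H_0$ consists of the emitters and the fields on $(-T,0)$. It is embedded in the total space with vacuum elsewhere, and $|0\rangle$ denotes its vector with no excitation. Evolving by $G_t$ and tracing out the output defines a semigroup of channels $\Phi_t$ on the states of $\mathcal H_0$.

**Definition 1.** A *pair* of emitter $p$ is an ordered pair $(j,j')$ of its coupling points, possibly equal. Its *signature* is $(\alpha_j,\alpha_{j'},\tau_j-\tau_{j'})$. The network is *resolved* if the emitters can be numbered so that each emitter $p$ has a pair whose signature is shared by no other pair of any emitter $q\ge p$.

**Remark 1.** The following networks are resolved, provided that every emitter has a coupling point.

* *A single emitter.* Take its last and first points on one channel.
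* *A bidirectional waveguide with contacts at distinct positions, each coupled to both directions.* A contact at $x$ gives two points, with delays $x$ and $T-x$. Number the emitters by decreasing position of their rightmost contact, and take the two points of that contact.
* *A mirror-terminated waveguide with contacts at distinct positive distances $x$ from the mirror.* The delays are $T/2\pm x$. Number the emitters by decreasing distance of their farthest contact, and take the two points of that contact.
* *A one-way waveguide with emitters of pairwise different lengths.* Number them by decreasing length, and take the two end points.

### 2.2 Motion equation and input-output relation

For a tuple $u=(u_p)$ of scalar, vector or operator functions of time, define
$$
\begin{aligned}
u_j^-(t)&=\sum_{j'\prec j}g_{j'}u_{p_{j'}}(t-\tau_j+\tau_{j'}),\\
(Mu)_p(t)&=\mathrm i\sum_q\Omega_{pq}u_q(t)+\sum_{j:\,p_j=p}\bar g_j\big[\tfrac12g_ju_p(t)+u_j^-(t)\big],\\
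(Lu)_\alpha(s)&=\sum_{j:\,\alpha_j=\alpha}g_ju_{p_j}(s+\tau_j).
\end{aligned}\tag{4}
$$
Let $(L^tu)_\alpha(s)$ be the last sum restricted to $s+\tau_j<t$. For $u_p=a_p$ we write $a_j^-(t)$, $M_p(t)$, $L_\alpha(s)$ and $L_\alpha^t(s)$. A prime on $h_p$ denotes the difference $h_p'(\nu)=h_p(\nu+1)-h_p(\nu)$; values of $h_p$ above $d_p$ never matter. The drift of $a_p$ is
$$D_p(t)=-\mathrm i\big(h_p'(n_p)a_p\big)(t)-Z_p(t)\big(M_p(t)-c_p\big).\tag{5}$$

**Definition 2.** Fix $\psi\in\mathcal H_0$. For a formal product $F$ of emitter operators at nonnegative times, $\Psi[F]$ is the time-ordered product applied to $\psi$. Later factors stand to the left, and factors at equal times keep their written order. The definition is extended linearly. Factors of the form $a_p(t)$ are called *lowering factors*.

The $a_p$ commute. Hence $\Psi[F]$ is symmetric and continuous in its factors when all of them are lowering factors.

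**Lemma 1.** (a) Let $\chi$ be a vector of the total space with finite mean photon number. For $t\ge0$ and almost every $s$,
$$b_{\alpha,t}(s)\chi=b_\alpha(s)\chi+L_\alpha^t(s)\chi,\tag{6}$$
and, in integrated form,
$$\frac{\mathrm d}{\mathrm dt}a_p(t)\chi=D_p(t)\chi-Z_p(t)\sum_{j:\,p_j=p}\bar g_j\,b_{\alpha_j}(t-\tau_j)\chi.\tag{7}$$
In these two formulas, emitter operators at negative times are replaced by zero.

(b) If all times in $F$ are at most $t$, then for almost every $s>0$,
$$b_{\alpha,t}(s)\Psi[F]=\Psi[L_\alpha^t(s)F].\tag{8}$$

(c) On any interval in $(T,\infty)$ that contains no time of a non-lowering factor of $F$, the function $\Psi[a_p(t)F]$ is continuous and piecewise $C^1$, with
$$\frac{\mathrm d}{\mathrm dt}\Psi[a_p(t)F]=\Psi[D_p(t)F].\tag{9}$$

**Proof.** For $t\le\tau_*$, (6) and (7) are the input-output relation and the Langevin equation of (3) [21, 22]. No creation integral occurs in (7), because $a_p$ commutes with every $g_ja_{p_j}$. On exponential vectors, the annihilation integral is an ordinary integral of $b_\alpha(s)\chi$. These vectors form a core for the square root of the photon number, and $\sum_\alpha\int\|b_\alpha(s)\chi\|^2\mathrm ds$ is the mean photon number. Both identities therefore extend to every $\chi$ with finite mean photon number on the labels involved. Iteration over successive intervals gives (a).

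For (b), write $U(t,0)\Psi[F]=U(t,t_m)X_m\cdots X_1U(t_1,0)\psi$. Move $b_\alpha(s)$ to the right, using (6) for each propagator. It commutes with each $X_i$ and annihilates $\psi$ when $s>0$. The remaining terms give (8).

For (c), take a short interval in $(T,\infty)$ containing no time of $F$. Apply (7) on this interval to the vector produced by the earlier factors. All labels $t-\tau_j$ are positive, so (8) converts the field terms into $a_j^-(t)$. This gives (9). Continuity across a lowering factor follows from $[a_p,a_q]=0$. $\blacksquare$

### 2.3 Two consequences of the motion equation

The nonlinearity of emitter $p$ enters the output through
$$K_p(t)=\mathrm i\big(h_p''(n_p)a_p^2\big)(t)-(d_p+1)\big(a_p\Pi_p^{d_p}\big)(t)\big(M_p(t)-c_p\big).\tag{10}$$
For a two-level atom this is $K_p(t)=2a_p(t)(c_p-M_p(t))$.

**Lemma 2.** Let the network be resolved. Assume either that $F=1$, or that all $d_p=1$ and $F$ is a polynomial in lowering factors. Then, for $t>(p+1)T$,
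$$\Psi[K_p(t)F]\in\overline{\operatorname{span}}\big\{\Psi[L_\alpha(s)L_\beta(s')F]:\ \alpha,\beta\text{ any channels},\ 0<s,s'<t+pT\big\}.$$

**Proof.** Suppose that $t>T$ is not a time of $F$. By (9), the derivative of $u\mapsto\Psi[a_p(u)a_q(t)F]$ jumps at $u=t$ by
$$\Psi\big[\big(D_p(t)a_q(t)-a_q(t)D_p(t)\big)F\big].$$
This vanishes for $q\ne p$. For $q=p$ it equals $\Psi[K_p(t)F]$, because $a_ph_p'(n_p)=h_p'(n_p+1)a_p$ and $\Pi_p^{d_p}a_p=0$.

Let $(j,j')$ be the pair of emitter $p$ given by Definition 1, and consider
$$s\longmapsto\Psi\big[L_{\alpha_j}(s)\,L_{\alpha_{j'}}(t-\tau_{j'})\,F\big]$$
near $s=t-\tau_j>T$. Its one-sided derivatives lie in the stated span. Exclude the finitely many $t$ for which a moving factor meets a time of $F$ at this value of $s$. The difference of the one-sided derivatives is then
$$\sum_{(l,l')}g_lg_{l'}\,\Psi[K_{p_l}(t-\tau_j+\tau_l)F],$$
summed over the pairs with the same signature as $(j,j')$.

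One term is $g_jg_{j'}\Psi[K_p(t)F]$. Every other term belongs to an emitter $q<p$ and has its time in $[t-T,t+T]$. By induction on $p$, those terms lie in the span, and hence so does $\Psi[K_p(t)F]$. Under either hypothesis this vector is continuous in $t$, which covers the excluded times. $\blacksquare$

**Lemma 3.** There is an affine function $w\ge0$ on the states of $\mathcal H_0$, possibly infinite, such that the sets $\mathcal C_R=\{w\le R\}$ are compact in trace norm and $\Phi_t(\rho)\in\mathcal C_1$ for all $\rho$ and $t\ge2T$. These states $\Phi_t(\rho)$ have mean photon number at most $C$.

**Proof.** Let $\psi\in\mathcal H_0$ be a unit vector. By (8) and (9), the function $s\mapsto b_{\alpha,2T}(s)\psi$ on $(T,2T)$ is bounded and piecewise Lipschitz. Its bounds and break points do not depend on $\psi$. In particular, the mean internal photon number is at most $C$.

Take a partition of mesh at most $1/m$ that contains the break points. The mean number of photons orthogonal to its step functions equals the squared $L^2$ error of the step approximation, so it is at most $C/m^2$. Let $Q$ project onto the states with at most $m$ photons, all in step-function modes. Then $Q$ has finite rank, and $\operatorname{tr}\Phi_{2T}(\rho)(1-Q)\le C/m$ for every $\rho$.

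Choose such projections $Q_i$ with errors at most $4^{-i}$, and set $w(\rho)=\sum_{i\ge1}2^i\operatorname{tr}\rho(1-Q_i)$. Its sublevel sets are closed and uniformly approximable by finite-rank compressions, hence compact. The semigroup property extends the bounds to $t\ge2T$. $\blacksquare$

## 3. Classification of the bound states

In this section all $c_p=0$. Then $G_t$ conserves the total excitation number $\mathcal N$ of emitters and fields.

**Definition 3.** The space $\mathcal B$ of *bound states* is the closed span of the eigenvectors of the group $G_t$. Its part with $n$ excitations is $\mathcal B_n$.

We first show that the bound states are exactly the states hidden from the output, and that they attract all others.

**Theorem 1.** The space $\mathcal B$ is finite dimensional. It consists of the vectors of $\mathcal H_0$ whose output is the vacuum at all times. For every state $\rho$ on $\mathcal H_0$,
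$$\operatorname{tr}\big[\Phi_t(\rho)(1-P_{\mathcal B})\big]\le Ce^{-\lambda t},\tag{11}$$
where $P_{\mathcal B}$ projects onto $\mathcal B$.

**Proof.** The propagator $U(t,0)$ does not act on labels above $t$ or below $-T$. For an eigenvector, the probability of a photon in $(0,\infty)$ therefore equals that of a photon in $(t,\infty)$, which tends to zero. The same argument applies to $(-\infty,-T)$. Thus $\mathcal B$ is contained in
$$\mathcal B'=\{\psi:\ G_t\psi\in\mathcal H_0\text{ for all }t\ge0\}.$$
The isometry $G_{2T}$ sends the unit vectors of $\mathcal B'$ to pure states in the compact set $\mathcal C_1$. Hence $\mathcal B'$ is finite dimensional. Being invariant, it is spanned by eigenvectors, so $\mathcal B'=\mathcal B$.

Put $Y_t=\Phi_t^*(1-P_{\mathcal B})$, where $\Phi_t^*$ is the dual map. Since $Y_t$ annihilates $\mathcal B$, we have $Y_t\le\|Y_t\|(1-P_{\mathcal B})$ and thus $Y_{t+u}\le\|Y_t\|Y_u$. It suffices to find one $t$ with $\|Y_t\|<1$.

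If there is none, the nested compact sets $\{\rho\in\mathcal C_1:\operatorname{tr}\rho Y_t\ge\frac12\}$ are nonempty and have a common point $\rho$. By Lemma 3, the time averages of $\Phi_t(\rho)$ have a limit point. This is a stationary state with weight at least $\frac12$ outside $\mathcal B$. But a stationary state has finite mean excitation number by Lemma 3. Conservation of $\mathcal N$ then forces its output to be the vacuum, so it is supported in $\mathcal B$. This is a contradiction. $\blacksquare$

**Definition 4.** The space $\mathcal E$ of *bound modes* consists of the bounded solutions $u:\mathbb R\to\mathbb C^A$ of
$$\dot u=-Mu.\tag{12}$$
Regard $u$ as a function of the *event* $x=(p,t)$. Let $\mathcal P_n$ be the space of symmetric functions $f(x_1,\dots,x_n)$ in $\mathcal E^{\otimes n}$ that vanish whenever $k_p+1$ of the arguments equal the same event $(p,t)$. Put $\mathcal P_0=\mathbb C$.

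Equation (12) is the network form of the linear equation of [7], without its noise. Write $M(e^{-\mathrm i\omega t}v)=e^{-\mathrm i\omega t}M(\omega)v$. For real $\omega$, (4) gives
$$2\operatorname{Re}\,v^\dagger M(\omega)v=\sum_\alpha\Big|\sum_{j:\,\alpha_j=\alpha}g_je^{-\mathrm i\omega\tau_j}v_{p_j}\Big|^2.\tag{13}$$
The matrix $M(\omega)$ is entire and bounded on $\mathbb R$. Therefore $\det(M(\omega)-\mathrm i\omega)$ has a finite set $\Lambda$ of real zeros. The Fourier transform of a bounded solution of (12) is supported in $\Lambda$. Consequently $\mathcal E$ is the finite-dimensional span of the functions $e^{-\mathrm i\omega t}v$ with $\omega\in\Lambda$ and $M(\omega)v=\mathrm i\omega v$. By (13), $Lu=0$ for $u\in\mathcal E$. Taking inner products gives the same conclusions for solutions with values in a Hilbert space.

We then have the main result.

**Theorem 2.** For every resolved undriven network and every $n\ge0$, the map
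$$\psi\longmapsto f_\psi\big((q_1,t_1),\dots,(q_n,t_n)\big)=\langle0|a_{q_1}(t_1)\cdots a_{q_n}(t_n)|\psi\rangle\tag{14}$$
is a linear bijection from $\mathcal B_n$ onto $\mathcal P_n$. It turns $G_t$ into the simultaneous shift of all $n$ times by $t$.

**Proof.** The last assertion follows from $a_p(u)G_t=G_ta_p(u+t)$ and $G_t|0\rangle=|0\rangle$. Applying (8) to $G_{-t}\psi$ with $t$ large gives the field of a bound state:
$$b_\alpha(s)\psi=L_\alpha^0(s)\psi,\qquad\psi\in\mathcal B.\tag{15}$$

*Step 1: the nonlinear terms vanish on $\mathcal B$.* Let $\psi\in\mathcal B$. Its output is the vacuum, so two applications of (8) give $\Psi[L_\alpha(s)L_\beta(s')]=0$ for $s,s'>0$. Lemma 2 yields $K_p(t)\psi=0$ for $t>(A+1)T$. Since $G_t\mathcal B=\mathcal B$, this holds for every real $t$.

In (10), the first term leaves emitter $p$ in levels at most $d_p-2$ at time $t$, and the second leaves it in level $d_p-1$. The two vectors are orthogonal, so both vanish:
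$$h_p''(n_p)a_p^2\psi=0,\qquad\Pi_p^{d_p}(t)M_p(t)\psi=0.\tag{16}$$
If $k_p<d_p$, then $h_p''(k_p-1)=h_p(k_p+1)\ne0$, and therefore $\Pi_p^{k_p+1}\psi=0$.

The higher levels are empty as well. Indeed, $\Pi_p^\nu\psi=0$ implies $\Pi_p^\nu b_\alpha(s)\psi=0$. For a point $j$ of emitter $p$, the function (15) with $\alpha=\alpha_j$ has the jump $-g_ja_p\psi$ at $s=-\tau_j$. Hence $\Pi_p^\nu a_p\psi=0$, which means $\Pi_p^{\nu+1}\psi=0$.

Thus $\psi$ occupies only levels up to $k_p$, and $h_p'(n_p)a_p\psi=0$. With (16), equation (9) becomes
$$\frac{\mathrm d}{\mathrm dt}a_p(t)\psi=-M_p(t)\psi,\qquad t\in\mathbb R.\tag{17}$$

*Step 2: the map is injective and takes values in $\mathcal P_n$.* By (17), the vectors $a_p(t)\psi$ span a finite-dimensional space. If $G_t\psi=e^{-\mathrm iEt}\psi$, they equal $e^{-\mathrm iEt}G_{-t}a_p\psi$. Hence $a_p\psi$ has a finite-dimensional orbit and lies in $\mathcal B$. It follows that $a_p(t)\mathcal B_n\subset\mathcal B_{n-1}$.

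Fix $q$ and put $v_p(t)=[a_p(t),a_q]\psi$. By (17) for $\psi$ and for $a_q\psi$, this is a bounded solution of (12), and $v(0)=0$. Since $b_\alpha(s)$ commutes with $a_q$, (15) gives $L^0v=0$. For $0<t<\tau_*$ we obtain
$$v_j^-(t)=(L^0v)_{\alpha_j}(t-\tau_j)=0.$$
On this interval (12) is therefore an ordinary linear differential equation, so $v=0$ there. Being a finite sum of exponentials, $v$ vanishes everywhere.

All the operators $a_p(t)$ thus commute on $\mathcal B$. Hence $f_\psi$ is symmetric, and by (17) it belongs to $\mathcal E$ in each variable. Step 1 gives $a_p(t)^{k_p+1}=0$ on $\mathcal B$, so $f_\psi\in\mathcal P_n$.

Injectivity follows by induction from $\mathcal B_0=\mathbb C|0\rangle$. If $n\ge1$ and $f_\psi=0$, the induction hypothesis gives $a_p(t)\psi=0$ for all $p,t$. By (15) there are no photons in the field either. Thus $n\|\psi\|^2=\langle\psi,\mathcal N\psi\rangle=0$.

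*Step 3: construction of a bound state from $f$.* Assume that the map is bijective for $n-1$. The space $\mathcal P_n$ is shift invariant, so it suffices to treat an $f\in\mathcal P_n$ that is multiplied by $e^{-\mathrm iEt}$ under a shift by $t$.

Let $\phi_p(t)\in\mathcal B_{n-1}$ be the state with amplitude $f((p,t),\cdot)$. Then $\phi$ is a bounded solution of (12). Comparison of amplitudes gives
$$
\begin{gathered}
G_t\phi_p(t+u)=e^{-\mathrm iEt}\phi_p(u),\qquad a_q(u)\phi_p(t)=a_p(t)\phi_q(u),\\
a_p(t)^{k_p}\phi_p(t)=0.
\end{gathered}\tag{18}
$$
The last identity confines emitter $p$ to levels below $k_p$ at time $t$. Therefore
$$Z_p(t)\phi_p(t)=\phi_p(t),\qquad h_p'(n_p(t))\phi_p(t)=0.\tag{19}$$
Since $L\phi=0$, the function $L^t\phi$ is supported in $[t-T,t]$. Define
$$\psi=\frac1n\Big[\sum_pa_p^\dagger\phi_p(0)+\sum_\alpha\int b_\alpha^\dagger(s)\,(L^0\phi)_\alpha(s)\,\mathrm ds\Big].\tag{20}$$
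For $\chi$ with finite mean photon number and $t\ge0$, the first identity in (18) gives
$$
ne^{\mathrm iEt}\langle\psi,G_t\chi\rangle=\sum_p\langle\phi_p(t),a_p(t)\chi\rangle+\sum_\alpha\int\big\langle(L^t\phi)_\alpha(s),b_{\alpha,t}(s)\chi\big\rangle\,\mathrm ds.\tag{21}
$$

We claim that the right side is constant. Let
$$\beta_j(t)=b_{\alpha_j}(t-\tau_j)\chi+a_j^-(t)\chi,$$
with negative times omitted as in Lemma 1(a). This is the field arriving at point $j$. By (6), for fixed $s$ the integrand in (21) changes only at the times $t=s+\tau_j$. There its two arguments jump from $\phi_j^-(t)$ and $\beta_j(t)$ by $g_j\phi_{p_j}(t)$ and $g_ja_{p_j}(t)\chi$, respectively. The second sum in (21) therefore has derivative
$$\sum_j\Big[\langle\phi_j^-,g_ja_{p_j}\chi\rangle+\langle g_j\phi_{p_j},\beta_j\rangle+|g_j|^2\langle\phi_{p_j},a_{p_j}\chi\rangle\Big],\tag{22}$$
with everything evaluated at time $t$.

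Differentiate the first sum using (12) and (7). By (19), the term with $h_p'$ drops out and $Z_p$ can be replaced by $1$. The terms with $\Omega$ cancel because $\Omega$ is Hermitian. What remains is the negative of (22). This proves the claim. The vectors $\chi$ are dense, so $G_t\psi=e^{-\mathrm iEt}\psi$ and $\psi\in\mathcal B_n$.

Finally, (15) and (18) give $a_q(L^0\phi)_\alpha(s)=b_\alpha(s)\phi_q(0)$. Applying $a_q$ to (20) and using (18) and (19), we get
$$n\,a_q\psi=Z_q\phi_q(0)+\mathcal N\phi_q(0)=n\,\phi_q(0).$$
Hence $a_q(t)\psi=\phi_q(t)$ for all $t$, and $f_\psi=f$. $\blacksquare$

**Remark 2.** The space $\mathcal P_n$ depends on the nonlinearities only through the integers $k_p$. An arbitrarily weak Kerr term therefore selects the same bound states as a two-level atom. The dynamics with $n$ excitations are the same for all cutoffs $d_p\ge n$, so Theorem 2 also holds, sector by sector, for cavities with infinitely many levels. A linear cavity has $k_p=\infty$ and imposes no vanishing condition.

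**Remark 3.** A free state on which an interaction vanishes remains an eigenstate. This mechanism, which underlies Step 3, is familiar from quantum Hall pseudopotentials [23, 24]. Steps 1 and 2 show that a resolved network has no other bound states. Some hypothesis is needed for this, since an uncoupled Kerr cavity keeps all of its levels.

## 4. Observability and filter stability

### 4.1 Driven networks

A coherent drive only displaces a linear network, so its bound modes stay hidden. Two-level atoms behave differently.

**Theorem 3.** Let the network be resolved, with $d_p=1$ and $c_p\ne0$ for every $p$. Then $\Phi_t$ has a unique stationary state $\rho_\infty$, and for every state $\rho$ on $\mathcal H_0$,
$$\|\Phi_t(\rho)-\rho_\infty\|_1\le Ce^{-\lambda t}.\tag{23}$$

**Proof.** Put $t_0=(A+2)T$, $t_1=t_0+T$, $t_2=t_1+(A+1)T$ and $I=[t_0,t_1]$. Fix a unit vector $\psi\in\mathcal H_0$, and let $\mathcal S$ be the support of $\Phi_{t_2}(|\psi\rangle\langle\psi|)$. The main task is to prove
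$$\operatorname{supp}\Phi_{t_2-t_1}(|0\rangle\langle0|)\subset\mathcal S.\tag{24}$$

*Step 1: antibunching.* Let $F$ be a product of at least $2Am$ lowering factors with times in $[t_0-T,t_1]$. Some atom $p$ carries $2m$ of them. By continuity we may assume that their times $u_1<\dots<u_{2m}$ are distinct. Since $a_p^2=0$, equation (9) allows the replacement
$$a_p(u_{2i})a_p(u_{2i-1})\ \longrightarrow\ \int_{u_{2i-1}}^{u_{2i}}D_p(u)\,a_p(u_{2i-1})\,\mathrm du$$
inside $\Psi$. We may make it successively for $i=1,\dots,m$, because the only non-lowering factors introduced are the $Z_p(u)$, and these lie in disjoint intervals. Each $D_p(u)$ is a combination, with bounded coefficients, of products of operators of norm at most one. Hence
$$\|\Psi[F]\|\le\prod_{i=1}^mC(u_{2i}-u_{2i-1})\le(Ct_1/m)^m.\tag{25}$$

*Step 2: a closed family of symbols.* Call $L_\alpha(s)$ with $s\in[t_0-T,t_0]$, and $K_p(t)$ with $t\in I$, *visible* symbols. Call $a_p(t)$ with $t\in I$ a *hidden* symbol.

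For $t\in I$, the operator $M_p(t)$ is a linear combination of symbols whose coefficients have total modulus at most $C$. To see this, consider $a_j^-(t)$ and put $s=t-\tau_j$. If $s\ge t_0$, all its times lie in $I$. If $s<t_0$, it equals $L_{\alpha_j}(s)$ minus the terms from $j$ and the points after $j$. Those terms have times in $[t,s+T]\subset I$.

*Step 3: a nearly maximal monomial.* Fix $r>1$. For a monomial $F$ with $v$ visible and $h$ hidden symbols, put
$$W(F)=r^{2v+h}\|\Psi[F]\|.$$
Such a monomial expands into products of at least $v+h$ lowering factors, with total coefficient at most $C^{v+h}$. By (25), $W_*=\sup_FW(F)$ is finite. Also $W_*\ge W(1)=1$.

By (10),
$$c_pa_p(t)=\tfrac12K_p(t)+a_p(t)M_p(t).$$
By Step 2, each term on the right carries at least one more power of $r$ than the left side. Since $c_p\ne0$, every monomial containing a hidden symbol satisfies $W\le CW_*/r$.

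For large $r$, choose $F$ with $W(F)>W_*/2$. It contains only visible symbols. The inequality $W(a_p(t)F)\le W_*$ then gives
$$\|\Psi[a_p(t)F]\|\le\frac2r\|\Psi[F]\|,\qquad t\in I.\tag{26}$$

*Step 4: proof of (24).* Let $\rho_r$ be the normalized internal state of $U(t_1,0)\Psi[F]$. At time $t_1$ the internal labels lie in $(t_0,t_1)$, and for these labels $L_\alpha^{t_1}(s)$ contains only hidden symbols. By (8) and (26), the mean excitation number of $\rho_r$ is at most $C/r^2$. Thus $\rho_r\to|0\rangle\langle0|$ as $r\to\infty$.

Let $\mathcal O$ be the output space at time $t_2$. The vector $U(t_2,0)\psi$ lies in $\mathcal S\otimes\mathcal O$, and output annihilators preserve this subspace. By (8) and continuity, it therefore contains $U(t_2,0)\Psi[F']$ for every product $F'$ of factors $L_\alpha(s)$ with $0<s<t_2-T$.

Lemma 2 and induction on the number of factors $K_p$ extend this to all monomials in visible symbols, and in particular to $F$. Hence $\Phi_{t_2-t_1}(\rho_r)$ is supported in $\mathcal S$. Letting $r\to\infty$ proves (24).

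*Step 5: contraction.* By (24), the supports of all the states $\Phi_{t_2}(\rho)$ contain a common nonzero subspace. Hence $\|\Phi_{t_2}(\rho-\rho')\|_1<2$ for all states $\rho,\rho'$. On the compact set $\mathcal C_1\times\mathcal C_1$ the maximum is $2\theta$ for some $\theta<1$.

A traceless Hermitian trace-class operator $X$ is $\|X\|_1/2$ times a difference of states. Lemma 3 therefore gives $\|\Phi_{2T+t_2}(X)\|_1\le\theta\|X\|_1$. The contraction principle and the semigroup property yield (23). $\blacksquare$

**Remark 4.** Theorem 3 applies to any driven array of two-level atoms at distinct positions on a bidirectional waveguide. The Markov approximation can give a different answer. For identical atoms spaced by a wavelength and driven uniformly, it conserves the total spin and has several steady states. Arbitrarily small delays remove this degeneracy.

### 4.2 The optimal filter

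Let all output channels be measured by heterodyne detection with efficiency $\eta\in(0,1]$. For an initial state $\rho$ on $\mathcal H_0$, let $\mathbb P_\rho$ be the law of the entire record. Let $\pi_t^\rho$ be the internal state conditioned on the record up to time $t$. This is the optimal filter, since it gives the least mean-square estimate of every bounded internal observable [1, 2].

**Definition 5.** The network is *observable* if $\rho\mapsto\mathbb P_\rho$ is injective. The filter is *stable* if $\mathbb E_\rho\|\pi_t^\rho-\pi_t^{\rho'}\|_1\to0$ whenever $\rho\le\kappa\rho'$ for some $\kappa<\infty$.

**Theorem 4.** A resolved undriven network is observable and has a stable filter if $\mathcal E=\{0\}$. It has neither property if $\mathcal E\ne\{0\}$. Under the assumptions of Theorem 3, both properties hold regardless of $\mathcal E$.

**Proof.** If the network is undriven and $\mathcal E\ne\{0\}$, Theorem 2 gives a unit eigenvector $\psi\in\mathcal B_1$. The states $\rho=|0\rangle\langle0|$ and $\rho'=\frac12(\rho+|\psi\rangle\langle\psi|)$ have the same record law, and their filters are constant. Both properties fail.

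In the other cases, Theorems 1–3 give a state $\rho_\infty$ with $\Phi_t(X)\to(\operatorname{tr}X)\rho_\infty$ for every trace-class $X$. Let $X=\sum_ix_i|\psi_i\rangle\langle\psi_i|$ be the spectral decomposition of a difference of states. Let $X_t^{\rm out}$ be the corresponding difference of output states at time $t$. Computing the two partial traces of $G_t|\psi_i\rangle\langle\psi_l|G_t^\dagger$ and using dominated convergence gives
$$\|X_t^{\rm out}\|_2^2=\sum_{i,l}x_ix_l\big\|\Phi_t(|\psi_i\rangle\langle\psi_l|)\big\|_2^2\ \longrightarrow\ \|\rho_\infty\|_2^2\,\|X\|_2^2.$$
Different initial states thus eventually have different output states. The characteristic functional of the heterodyne record is a rescaled Weyl characteristic functional of the output, multiplied by a nonzero Gaussian. It determines the output state, so the network is observable.

For stability we follow the idea of van Handel [3]. The Blackwell–Dubins theorem [25] states that if $\mathbb P\ll\mathbb P'$, the conditional laws of the future given the past merge in total variation, $\mathbb P$-almost surely along any increasing sequence of times tending to infinity. Here $\mathbb P_\rho\le\kappa\mathbb P_{\rho'}$, and the two conditional laws are $\mathbb P_{\pi_t^\rho}$ and $\mathbb P_{\pi_t^{\rho'}}$.

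Since $\mathbb E_\rho\pi_t^\rho=\Phi_t(\rho)$, Lemma 3 and Markov's inequality apply for $t\ge2T$. They place both filters in $\mathcal C_R$ with $\mathbb P_\rho$-probability at least $1-(1+\kappa)/R$. On this compact set, the continuous injection $\pi\mapsto\mathbb P_\pi$ has a uniformly continuous inverse. Letting $t\to\infty$ and then $R\to\infty$ proves stability. $\blacksquare$

## 5. Examples

In this section there is one undriven emitter, and $k=k_1$. The network is automatically resolved, and $\mathcal E$ is spanned by $e^{-\mathrm i\omega t}$ with $\omega\in\Lambda$.

### 5.1 Design of the bound frequencies

In the geometry of [7] there are two points on one channel, with delays $0$ and $T$. By (13), a bound frequency must satisfy $g_1e^{\mathrm i\omega T}+g_2=0$, and then $M(\omega)=\mathrm i\Omega$. Thus $\Lambda=\{\Omega\}$ if $g_1e^{\mathrm i\Omega T}+g_2=0$, and $\Lambda$ is empty otherwise. In the first case Theorem 2 gives exactly one bound state for each $n\le k$, and no others. With more points, any finite spectrum can be realized.

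**Theorem 5.** Every nonempty finite set $\{\omega_1,\dots,\omega_m\}\subset\mathbb R$ equals $\Lambda$ for some emitter with $\Omega=0$ and finitely many coupling points on one channel.

**Proof.** Choose $\tau>0$ so that the angles $\theta_l=\omega_l\tau$ are distinct modulo $2\pi$. Put $V(\theta)=\prod_l|e^{\mathrm i\theta}-e^{\mathrm i\theta_l}|^2$ and $S=VQ$, where $Q$ is a strictly positive trigonometric polynomial. By the Fejér–Riesz theorem, $S(\theta)=|\sum_jg_je^{-\mathrm i(j-1)\theta}|^2$ for finitely many $g_j$. Place the nonzero $g_j$ at the delays $(j-1)\tau$. Then
$$M(\omega)=\tfrac12(S+\mathrm i\tilde S)(\omega\tau),\qquad\tilde S(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}S(\varphi)\cot\frac{\theta-\varphi}2\,\mathrm d\varphi.$$
So $\omega\in\Lambda$ exactly when $\omega\tau\equiv\theta_l\pmod{2\pi}$ and $2\omega=\tilde S(\theta_l)$ for some $l$. It suffices to arrange $\tilde S(\theta_l)=2\omega_l$ for all $l$.

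As $Q$ varies, the vectors $(\tilde S(\theta_l))_l$ form a convex cone in $\mathbb R^m$. If this cone is not all of $\mathbb R^m$, there is $\mu\ne0$ with $\sum_l\mu_l\tilde S(\theta_l)\ge0$ for every $Q$. The continuous function
$$V(\varphi)\sum_l\mu_l\cot\frac{\theta_l-\varphi}2$$
is then nonnegative. But it changes sign at every $\theta_l$ with $\mu_l\ne0$. Hence the cone is $\mathbb R^m$, and a suitable $Q$ exists. $\blacksquare$

### 5.2 Laughlin and Read–Rezayi states of one emitter

Let $\mathsf F_1=\mathsf F_2=1,\ \mathsf F_3=2,\dots$ be the Fibonacci numbers, and let $\Lambda+\Lambda$ be the set of sums of two elements of $\Lambda$.

**Theorem 6.** Let $\Lambda=\{\omega_1<\dots<\omega_m\}$ with $m\ge1$.

(a) If $k=1$, then $\mathcal B_n=\{0\}$ for $n>(m+1)/2$, and $\dim\mathcal B_n\le\binom{m-n+1}{n}$ for the remaining $n$. Moreover,
$$\dim\mathcal B_2=\binom{m+1}2-|\Lambda+\Lambda|,\qquad\dim\mathcal B\le\mathsf F_{m+2}.$$
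Equality holds in the last bound if and only if $\Lambda$ is an arithmetic progression.

(b) Let $\Lambda$ be an arithmetic progression with step $\epsilon$ and $m=2\nu-1$ terms, and put $z_i=e^{-\mathrm i\epsilon t_i}$. Then there is a nonzero bound state with $k\nu$ excitations and amplitude
$$f=e^{-\mathrm i\omega_1\sum_it_i}\;\operatorname{Sym}\prod_{r=1}^k\ \prod_{(r-1)\nu<i<l\le r\nu}(z_i-z_l)^2,\tag{27}$$
where $\operatorname{Sym}$ symmetrizes over all $k\nu$ variables.

**Proof.** (a) Write $f=\sum\gamma(l_1,\dots,l_n)\,e^{-\mathrm i\sum_i\omega_{l_i}t_i}$ with symmetric coefficients $\gamma$. The condition $f=0$ at $t_1=t_2$ reads
$$\sum_{\omega_l+\omega_{l'}=E}\gamma(l,l',l_3,\dots,l_n)=0\quad\text{for all }E,\ l_3,\dots,l_n.\tag{28}$$
For $n=2$ these are $|\Lambda+\Lambda|$ independent equations, which gives $\dim\mathcal B_2$.

Suppose that a list of indices contains $l,l'$ with $|l-l'|\le1$. Every other unordered pair with the same frequency sum is more widely separated. By (28), the coefficient of the list is determined by coefficients with larger $\sum_i\omega_{l_i}^2$. By downward induction, $\gamma$ is determined by its values on lists with no equal or adjacent indices. Up to order there are $\binom{m-n+1}n$ such lists, and none if $n>(m+1)/2$. Their total number is $\mathsf F_{m+2}$.

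Equality at $n=2$ requires $|\Lambda+\Lambda|=2m-1$, which characterizes arithmetic progressions among $m$-element sets of reals. Conversely, let $\Lambda$ be a progression, and define $z_i$ as in (b). Apart from the factor $e^{-\mathrm i\omega_1\sum_it_i}$, the function $f$ is a symmetric polynomial of degree at most $m-1$ in each $z_i$. It vanishes at $z_1=z_2$ exactly when it is divisible by $\prod_{i<l}(z_i-z_l)^2$. The quotient is an arbitrary symmetric polynomial of degree at most $m-2n+1$ in each variable. Such polynomials form a space of dimension $\binom{m-n+1}n$.

(b) The polynomial in (27) has degree at most $2(\nu-1)=m-1$ in each variable. If $k+1$ variables coincide, two of them fall in the same group in every term, so $f=0$. Now give each of $\nu$ distinct values to exactly $k$ variables. The surviving terms are those in which each group receives all $\nu$ values, and they are equal and nonzero. Thus $0\ne f\in\mathcal P_{k\nu}$, and Theorem 2 applies. $\blacksquare$

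**Remark 5.** For $k=1$, (27) is the bosonic Laughlin polynomial [26]. For $k\ge2$ it is the Read–Rezayi polynomial [24], in the form given in [27]. The count by non-adjacent indices is also known for these polynomial spaces [28]. Theorems 2 and 5 realize them as exact bound states of a single emitter, with the bound frequencies playing the role of Landau orbitals. In particular, a two-level atom with suitable couplings traps $\nu$ excitations for any prescribed $\nu$.

Four equally strong couplings already trap two photons. Take $\Omega=0$, $\tau_j=(j-1)\tau$ and $g_j=(-1)^{j-1}\sqrt\Gamma$ for $j=1,\dots,4$, with $\Gamma\tau=3\pi/4$. Then
$$M(\omega)=\Gamma(2-3z+2z^2-z^3),\qquad z=e^{\mathrm i\omega\tau}.$$
By (13), its real part vanishes only at $z=1,\mathrm i,-\mathrm i$, where $M=0,-2\mathrm i\Gamma,2\mathrm i\Gamma$, respectively. Hence $\Lambda=\{-2\Gamma,0,2\Gamma\}$. A two-level atom or Kerr cavity with these couplings has exactly five independent bound states: the vacuum, three one-photon states, and a two-photon state with
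$$f(t_1,t_2)=\sin^2\big(\Gamma(t_1-t_2)\big).$$

## 6. Conclusion

This paper has determined the states that a resolved, undriven network of nonlinear giant cavities hides from its output. They are obtained from the linear delay equation by one vanishing condition per emitter, and they attract every initial state exponentially. For a single emitter with designed couplings they include Laughlin and Read–Rezayi states. For resolved networks of two-level atoms, driving every atom removes all permanent memory and makes the optimal heterodyne filter stable.

Several questions remain. The proofs give no explicit relaxation rates. They do not cover unresolved networks, such as identical giant atoms on a one-way waveguide. The driven theorem is proved only for two-level atoms that are all driven. It also remains to find input pulses that load the Laughlin states efficiently, and to estimate their lifetimes under loss and imperfect tuning.
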